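# Provably Efficient Non-Manipulable Learning in Unknown Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a reinforcement learning (RL) agent that shares an unknown Markov game with a strategic opponent, who knows both the game and the agent's algorithm. The agent is *non-manipulable* if no opponent, whatever its utility, can earn much more than its Stackelberg value. In repeated games this property comes from minimizing swap regret, but in Markov games even external regret is intractable. We give a polynomial-time algorithm that is non-manipulable nonetheless. Over $K$ episodes, it holds every opponent to within $\tilde{\mathcal O}(\sqrt{H^3S^2ABK}+H^4S^2AB/\epsilon^2)$ of what a fixed Markov commitment earns against an $\epsilon$-best response, for all $\epsilon>0$ at once. It also secures its own minimax value and learns to best respond to stationary opponents, both with $\tilde{\mathcal O}(\sqrt K)$ regret. A lower bound shows that the dependence on $K$ and $\epsilon$ is optimal up to logarithms. We also prove that no algorithm with sublinear external regret can have this guarantee. Our method approaches a target set that is unknown to the agent, using optimistic planning in scalarized games.

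## 1 Introduction

How much can a strategic opponent extract from an agent that is still learning? One option is always available to the opponent. It can commit to a fixed strategy and wait for the agent to best respond, which earns the *Stackelberg value*. Against many standard no-regret algorithms it can earn far more by changing its behavior over time (Braverman et al., 2018; Deng et al., 2019). In repeated matrix games the remedy is known: an agent with no swap regret concedes only the Stackelberg value (Deng et al., 2019). In games whose strategy sets are polytopes, a variant of swap regret is both necessary and sufficient for this protection (Arunachaleswaran et al., 2025).

Agents that set prices, bid or negotiate usually act in an environment with a state. Both sides influence that state, and its dynamics must be learned. The standard model is a Markov game (MG), and there the remedy breaks down. Even external regret is computationally hard to control (Bai et al., 2020), and doing so takes a number of episodes exponential in the horizon (Tian et al., 2021; Liu et al., 2022). Efficient algorithms for arbitrary opponents therefore compete with a minimax value. In a general-sum game, that places no Stackelberg-type limit on what the opponent earns.

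To our knowledge, the following question has remained open: *Can an efficient RL agent be non-manipulable in an unknown Markov game?* We show that it can. Our starting point is the method of Yu et al. (2021) for vector-valued MGs. They scalarize a vector return with a dual variable, plan optimistically in the resulting zero-sum game, and update the dual variable online. We take the vector to be the visit frequencies, and the target to be the frequencies that best responses can produce.

The new obstacle is that this target depends on the unknown transitions. It even depends on transitions that the opponent may never allow the agent to observe. Table 1 locates our result.

**Table 1.** Guarantees against an arbitrary opponent.

| | repeated games | unknown $H$-step Markov games |
|---|---|---|
| minimax value | von Neumann's theorem | Xie et al. (2020); Liu et al. (2026) |
| no external regret | classical | exponentially hard (Liu et al., 2022) |
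| non-manipulability | Deng et al. (2019); Arunachaleswaran et al. (2025) | **this work** |

**Summary of our contributions.**

- We give a polynomial-time algorithm whose play, against any opponent, matches in frequency a mixture of near-best responses to Markov policies. The mismatch is $\tilde{\mathcal O}(\sqrt K)$, and the squared optimality gaps sum to a quantity polylogarithmic in $K$ (Theorem 1).
- It follows that the algorithm is non-manipulable for all additive opponent utilities at once. It is also safe, and it has low regret against stationary opponents (Theorem 2).
- We prove a lower bound that matches in $K$ and $\epsilon$. Its $\epsilon$-dependent term also matches in $H$ and $A$ (Theorem 3).
- We exhibit a two-step game with Markov Stackelberg value at most $\delta$, in which every no-regret agent concedes $1-\delta$ per episode (Theorem 4). Our guarantee therefore cannot come from regret minimization, even with unlimited computation.

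### 1.1 Related Work

**Strategizing against learners.** Mansour et al. (2022) extend the question of Deng et al. (2019) to Bayesian and polytope games. Arunachaleswaran et al. (2025) characterize non-manipulability in polytope games by *profile swap regret*, which asks that average play decompose into best responses. Our target set adapts theirs to occupancy measures. Anagnostides et al. (2026) sharpen the rates, and Collina et al. (2026) consider more than two players. Approximate best responses appear in the analysis of Lin and Chen (2025). An MG can be written as a polytope game by unrolling it into a tree, but the dimension is then exponential in $H$. Arslantas et al. (2024) study how to exploit Q-learners.

**Approachability.** Blackwell's theorem (1956) is linked to online linear optimization by Abernethy et al. (2011), and Yu et al. (2021) extend it to MGs with unknown transitions. Their dual updates project onto a known target or optimize over it. Bernstein and Shimkin (2015) avoid both operations in repeated games, by responding to the opponent's *minimax* strategy in the scalarized game. We use their device. With known transitions, it combines directly with the scalarization of Yu et al. Our main technical contribution is to make it work when the responses are unknown.

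**Learning in Markov games.** Xie et al. (2020), Tian et al. (2021) and Liu et al. (2026) bound regret relative to minimax-type values. Foster et al. (2023) show that no-regret learning stays hard when all players run the same algorithm. Mannor and Shimkin (2003) apply approachability to state-action frequencies in a known stochastic game, and attain a convexified best-response payoff.

**Other tools.** Our optimistic model is a randomized form of R-MAX (Brafman and Tennenholtz, 2002). It uses bonuses of order $1/n$, as Ménard et al. (2021) do for pure exploration. Treating the opponent as stationary until a test fails is a standard idea in multi-agent learning (Powers and Shoham, 2004).

## 2 Background and Problem Setup

### 2.1 General-sum Markov Games

**Model.** The game has horizon $H$, a set $\mathcal S$ of $S$ states and a fixed initial state $s_1$. The agent has a set $\mathcal A$ of $A$ actions, and the opponent has a set $\mathcal B$ of $B$ actions. The transition kernels $\mathbb P_h(\cdot\mid s,a,b)$ are unknown to the agent. Write $\mathcal Z=[H]\times\mathcal S\times\mathcal A\times\mathcal B$. The agent knows its reward $r\in[0,1]^{\mathcal Z}$. It never observes the opponent's utility $u\in[0,1]^{\mathcal Z}$.

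**Interaction protocol.** Before episode $k\in[K]$, the agent chooses a policy $\mu^k$ and the opponent chooses a policy $\nu^k$. The opponent may use the model, the agent's algorithm and all earlier episodes. Policies may depend on the history within the episode. A policy is *Markov* if it depends only on the current step and state. At each step the players act simultaneously, and then observe both actions and the next state.

The opponent is *stationary* if it uses the same Markov policy in every episode. Let $x^k\in\{0,1\}^{\mathcal Z}$ indicate the $H$ tuples visited in episode $k$.

**Value functions.** The occupancy measure $d^{\mu,\nu}\in[0,1]^{\mathcal Z}$ is the expected indicator vector under $(\mu,\nu)$. For a Markov policy $\nu$, define
$$
V^\dagger(\nu)=\max_\mu\langle r,d^{\mu,\nu}\rangle,\qquad
\mathrm{Gap}(\mu,\nu)=V^\dagger(\nu)-\langle r,d^{\mu,\nu}\rangle .
$$
The maximum is attained by a Markov policy. The agent's minimax value is $V^\star=\min_\nu V^\dagger(\nu)$.

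### 2.2 Manipulation and the Reduction to Approachability

For $\epsilon\ge0$, the *Markov Stackelberg value* of a utility $u$ is
$$
\mathrm{Stack}_\epsilon(u)=\max\{\langle u,d^{\mu,\nu}\rangle:\ \mu,\nu\text{ Markov},\ \mathrm{Gap}(\mu,\nu)\le\epsilon\}.
$$
We allow the opponent to leave at any time, so its *manipulation gain* is
$$
\mathrm{Man}_\epsilon(u)=\max_{0\le k\le K}\Big\{\sum_{j\le k}\langle u,x^j\rangle-k\,\mathrm{Stack}_\epsilon(u)\Big\}.
$$
Allowing history-dependent commitments can only raise the Stackelberg value. Our upper bounds therefore hold for that benchmark as well.

**Choice of benchmark.** Apart from tie-breaking, the benchmark cannot be lowered. Suppose an agent has sublinear expected regret against a stationary $\nu$. Its average occupancy measure equals $d^{\bar\mu,\nu}$ for a Markov policy $\bar\mu$ whose gap tends to zero. By compactness, the opponent eventually earns at least what its least favorable best response to $\nu$ would give it.

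**The target set.** Let $\mathbb W_\epsilon$ be the convex hull of the occupancy measures that are feasible in the definition of $\mathrm{Stack}_\epsilon$. Then $\mathrm{Stack}_\epsilon$ is the support function of $\mathbb W_\epsilon$. The average $\bar x$ of $x^1,\dots,x^k$ and all points of $\mathbb W_\epsilon$ have total mass $H$, so the minimax theorem gives
$$
\max_{u\in[0,1]^{\mathcal Z}}\{\langle u,\bar x\rangle-\mathrm{Stack}_\epsilon(u)\}=\tfrac12\min_{w\in\mathbb W_\epsilon}\|\bar x-w\|_1 .
$$
Resisting every opponent is thus equivalent to approaching $\mathbb W_\epsilon$.

The dual updates of Yu et al. (2021) cannot be run on this set. It is unknown, and even in a known game, optimizing over $\mathbb W_0$ means computing an optimal commitment, which is NP-hard (Letchford and Conitzer, 2010).

## 3 Non-manipulable Value Iteration

In each episode the algorithm computes a policy $\mu^k$ to execute. It also computes a Markov pair $(\pi^k,\phi^k)$, which we call a *witness*. Here $\phi^k$ is a hypothetical policy for the opponent, and $\pi^k$ is an optimistic response to it. The algorithm keeps the real visit counts close to the cumulative occupancy of the witnesses.

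Fix a failure probability $p\in(0,1)$ and set
$$
\iota=\log\frac{10HSABK}{p},\qquad D=HS^2AB\iota^2,\qquad \Lambda=H\sqrt{K/D},\qquad \eta=\sqrt{\frac{SAB}{2K}} .
$$

> **Algorithm 1: Non-manipulable Value Iteration (NM-VI)**
>
> **Initialize:** $\theta^1=0$, and the mode is *trusting*.
>
> **For** episode $k=1,\dots,K$:
>
> 1. Form $\hat{\mathbb P}^k$, $\hat\nu^k$ and $\beta^k$ from the earlier episodes.
> 2. If trusting, set $\phi^k=\hat\nu^k$. If *guarded*, compute $(\mu^k,\phi^k)$ by (2).
> 3. Compute $\pi^k$ by (3), and set $w^k=\hat d_k^{\pi^k,\phi^k}$. If trusting, set $\mu^k=\pi^k$.
> 4. Execute $\mu^k$ and observe $x^k$.
> 5. If guarded, let $\theta^{k+1}$ be the Euclidean projection of $\theta^k+\eta(x^k-w^k)$ onto $[-1,1]^{\mathcal Z}$.
> 6. If trusting, set $\theta^{k+1}=0$. Become guarded for all later episodes if
> $$\Big\|\sum_{j\le k}(x^j-w^j)\Big\|_1>53H\sqrt{DK}\quad\text{or}\quad\sum_{j\le k}\langle\beta^j,w^j\rangle>280D .$$

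The three subroutines are as follows.

**Model update** (Line 1). Let $N_h^k(s,a,b)$ and $N_h^k(s)$ count visits before episode $k$. Let $\hat{\mathbb P}^k_h(\cdot\mid s,a,b)$ and $\hat\nu^k_h(\cdot\mid s)$ be the empirical distributions of the next state and of the opponent's action. They are arbitrary when the count is zero. With $1/0=\infty$, define
$$
\beta^k_h(s,a,b)=\min\Big\{1,\ \frac{16S\iota}{N^k_h(s,a,b)}+\frac{16B\iota}{N^k_h(s)}\Big\}. \tag{1}
$$
In the *stopped model*, after actions $(a,b)$ are drawn at $(h,s)$, the episode stops with probability $\beta^k_h(s,a,b)$. Otherwise it continues according to $\hat{\mathbb P}^k_h$. Let $\hat d_k^{\mu,\nu}(z)$ be the probability that the tuple $z$ is drawn in this model. Then $\langle\beta^k,\hat d_k^{\mu,\nu}\rangle$ is the probability of stopping.

**Planning** (Line 2). We solve the zero-sum game on the stopped model in which the agent pays $\theta^k-\Lambda\beta^k$. Starting from $U_{H+1}=0$, set
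$$
Q_h=\theta^k_h-\Lambda\beta^k_h+(1-\beta^k_h)\,\hat{\mathbb P}^k_hU_{h+1},\qquad
U_h(s)=\min_{\alpha\in\Delta(\mathcal A)}\max_{\omega\in\Delta(\mathcal B)}\alpha^\top Q_h(s,\cdot,\cdot)\,\omega . \tag{2}
$$
The pair $(\mu^k_h(s),\phi^k_h(s))$ is a saddle point of this matrix game.

**Response** (Line 3). The Markov policy $\pi^k$ maximizes
$$
\langle r,\hat d_k^{\pi,\phi^k}\rangle+3H\sqrt{\langle\beta^k,\hat d_k^{\pi,\phi^k}\rangle} \tag{3}
$$
over $\pi$, up to an additive error $H/\sqrt K$.

This can be done by linear programming. For fixed $\phi^k$, the vectors $\hat d=\hat d_k^{\pi,\phi^k}$ form a polytope given by the usual flow constraints. For each integer $0\le i\le3\sqrt K$, maximize $\langle r,\hat d\rangle$ subject to $\langle\beta^k,\hat d\rangle\ge i^2/(9K)$. Among the solutions of the feasible programs, keep the one with the largest value of (3). Rounding the square root down to this grid loses at most $H/\sqrt K$. The whole algorithm therefore runs in time polynomial in $H,S,A,B,K$.

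**Why the witnesses are accurate.** The policy $\phi^k$ may use actions that the real opponent has never played, and the agent cannot force those actions to be explored. Ordinary optimism controls uncertainty only along real trajectories, so it does not by itself say that $\pi^k$ is a good response.

The saddle point supplies the missing control. The executed policy $\mu^k$ has cost at most the value of the game against the real opponent. The response $\pi^k$ has cost at least that value against $\phi^k$. Rearranging,
$$
\big\langle\theta^k,\hat d_k^{\mu^k,\nu^k}-w^k\big\rangle+\Lambda\langle\beta^k,w^k\rangle\ \le\ \Lambda\big\langle\beta^k,\hat d_k^{\mu^k,\nu^k}\big\rangle . \tag{4}
$$
After summing over episodes, the dual update turns the first term into a norm, up to small errors. The uncertainty of the real trajectories then bounds both the frequency mismatch and the uncertainty of the witnesses.

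## 4 Guarantees Against Arbitrary Opponents

Our first theorem says that the witnesses account for the observed play.

**Theorem 1.** *Run NM-VI against any opponent. With probability at least $1-p$,*
$$
\max_{k\le K}\Big\|\sum_{j\le k}\big(x^j-d^{\pi^j,\phi^j}\big)\Big\|_1\le\mathcal O\big(\iota\sqrt{H^3S^2ABK}\big),
\qquad
\sum_{k=1}^K\mathrm{Gap}(\pi^k,\phi^k)^2\le\mathcal O\big(H^3S^2AB\iota^2\big).
$$

Neither inequality mentions the opponent's utility. This is why one algorithm protects against all utilities.

**Theorem 2.** *Run NM-VI against any opponent. With probability at least $1-p$, the following hold together.*

1. *(Non-manipulability.) For all $u\in[0,1]^{\mathcal Z}$ and all $\epsilon>0$,*
$$
\mathrm{Man}_\epsilon(u)\le\mathcal O\Big(\iota\sqrt{H^3S^2ABK}+\frac{H^4S^2AB\iota^2}{\epsilon^2}\Big).
$$
2. *(Safety.) The agent's reward satisfies*
$$
\sum_{k=1}^K\langle r,x^k\rangle\ge\sum_{k=1}^KV^\dagger(\phi^k)-\mathcal O\big(\iota\sqrt{H^3S^2ABK}\big),
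$$
*and each $V^\dagger(\phi^k)$ is at least $V^\star$.*
3. *(Best response.) If the opponent is stationary with policy $\nu$, then*
$$
\sum_{k=1}^K\mathrm{Gap}(\mu^k,\nu)\le\mathcal O\big(\iota\sqrt{H^3S^2ABK}\big).
$$

All constants hidden by $\mathcal O$ are absolute.

**Remark (exact best responses).** In a fixed game, $\mathrm{Gap}$ and $d^{\mu,\nu}$ are continuous on the compact set of Markov pairs. Hence $\mathrm{Stack}_\epsilon(u)\to\mathrm{Stack}_0(u)$ uniformly in $u$ as $\epsilon\to0$. Taking $\epsilon=K^{-1/4}$ and $p=1/K$ gives $\mathbb E\sup_u\mathrm{Man}_0(u)=o(K)$. This is non-manipulability in the usual asymptotic sense.

**Remark (self-play).** If both players run NM-VI, the visit frequencies approach the best-response hulls of both. For $H=1$, the intersection of these hulls is the set of correlated equilibria. For larger $H$ the two players may have different witnesses, so there is no conflict with the hardness results of Foster et al. (2023).

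## 5 Lower Bounds: Near-Optimal Rate

An agent cannot quickly distinguish best responses from slightly worse ones, although the opponent may care greatly which of them is played. A bound that holds uniformly over games must therefore depend on $\epsilon$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $S,A\ge2$, $B,K\ge1$, $H\ge4$ and $0<\epsilon\le H/1280$. For every algorithm there are a game, a stationary opponent and a utility $u$ such that*
$$
\mathbb E\,\mathrm{Man}_\epsilon(u)\ge c\min\Big\{HK,\ H\sqrt K+\frac{H^4SA}{\epsilon^2}\Big\}.
$$

The gain never exceeds $HK$. For games of fixed size, the minimax gain is therefore $\tilde\Theta(\min\{K,\sqrt K+\epsilon^{-2}\})$. The coefficient of $\epsilon^{-2}$ in Theorem 2 is optimal up to logarithms and a factor $SB$.

The $\sqrt K$ term of the lower bound reflects only chance fluctuations, and we do not claim that our coefficient of $\sqrt K$ in part 1 is optimal. Parts 2 and 3 match the single-agent lower bound $\Omega(\sqrt{H^3SAK})$ of Domingues et al. (2021) in $H$, $A$ and $K$.

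### 5.1 No-regret Agents Are Manipulable

Define the expected external regret by
$$
R_K=\max_{\mu\text{ Markov}}\mathbb E\sum_{k=1}^K\langle r,d^{\mu,\nu^k}-x^k\rangle .
$$
In polytope games, non-manipulability is a strengthening of $R_K=o(K)$. For the Markov Stackelberg value, the two requirements are incompatible.

**Theorem 4.** *For every $\delta\in(0,1)$ there are a game with $H=A=B=2$ and $S=3$, and a utility $u$, with the following properties.*

1. *$\mathrm{Stack}_\epsilon(u)\le\delta$ for all $\epsilon\le\delta^3/2$.*
2. *A certain opponent, which draws its Markov policies i.i.d., earns at least $(1-\delta)(K-2R_K/\delta^2)$ in expectation against every agent. This holds even if the agent knows the game.*

In this example the opponent correlates its actions across steps, and a no-regret agent must react to the correlation. Theorem 4 also describes the cost of our guarantee: any agent that enforces the Markov Stackelberg value, including NM-VI, has linear external regret against this opponent.

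## 6 Conclusion and Future Work

Non-manipulability is efficiently achievable in unknown Markov games, although no-regret learning is not. The argument rests on one property of optimistic planning in a scalarized game. Its saddle point bounds the uncertainty of hypothetical play by that of real play, which allows the agent to approach a target set without knowing it.

Three questions remain. First, our bounds leave the optimal dependence on $S$ and $B$ undetermined, along with the coefficient of $\sqrt K$ in the manipulation gain. Second, the algorithm needs to observe the opponent's actions. Third, the analysis is tabular and covers utilities that add over steps. Inequality (4) does not use tabular structure, so it may also be useful with function approximation.

## A Proofs for Section 4

Let $\mathbb E_k$ condition on the first $k-1$ episodes and on the policies $\mu^k,\nu^k$. Write $d^k=d^{\mu^k,\nu^k}=\mathbb E_kx^k$, and define
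$$
Y^k=1-\prod_{h=1}^H\big(1-\beta^k_h(s^k_h,a^k_h,b^k_h)\big),\qquad q^k=\mathbb E_kY^k .
$$
Thus $q^k$ is the probability that the real episode would stop if we applied the stopping rule to it. We use $\iota\ge2$, $\iota\ge1+\log K$ and $\iota\ge\log(K+1)$ without further comment.

We begin with the concentration facts.

**Lemma 5 (Good event).** *With probability at least $1-p$, the following hold.*

- **(a)** *$\mathrm{KL}(\hat{\mathbb P}^k_h(\cdot\mid s,a,b)\,\|\,\mathbb P_h(\cdot\mid s,a,b))\le2S\iota/N^k_h(s,a,b)$ for all $k,h,s,a,b$.*
- **(b)** *If the opponent is stationary with policy $\nu$, then $\mathrm{KL}(\hat\nu^k_h(\cdot\mid s)\,\|\,\nu_h(\cdot\mid s))\le2B\iota/N^k_h(s)$ for all $k,h,s$.*
- **(c)** *$\sum_{k\le K}q^k\le70D$.*
- **(d)** *$\sum_{j\le k}\langle\theta^j,x^j-d^j\rangle\le H\sqrt{DK}$ for all $k\le K$.*
- **(e)** *$\|\sum_{j\le k}(x^j-d^j)\|_1\le2H\sqrt{DK}$ for all $k\le K$.*

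*Proof.* We show that each item fails with probability at most $p/10$.

For (a) and (b), let $\hat P$ be the empirical distribution of $n$ independent samples from a law $P$ on $m$ points. The method of types gives
$$
\Pr\big(n\,\mathrm{KL}(\hat P\|P)>t\big)\le(n+1)^me^{-t}
$$
(Cover and Thomas, 2006, Theorem 11.2.1). For $n\le K$ and $t=2m\iota$, this is at most $e^{-\iota}$. The successive next states at a fixed tuple can be generated in advance as an i.i.d. sequence. So can the successive actions of a stationary opponent at a fixed $(h,s)$. A union bound over tuples and sample sizes proves both items.

For (c), note that
$$
\sum_{n=0}^{K-1}\min\{1,16m\iota/n\}\le1+16m\iota(1+\log K)\le17m\iota^2 .
$$
Applying this to the two terms of (1),
$$
\sum_kY^k\le\sum_k\langle\beta^k,x^k\rangle\le17HS^2AB\iota^2+17HSB\iota^2\le34D .
$$
Since $Y^k\in[0,1]$, we have $\mathbb E_ke^{-Y^k}\le1-q^k/2\le e^{-q^k/2}$. Hence $\exp\big(\sum_{j\le k}(q^j/2-Y^j)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\iota}$,
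$$
\sum_kq^k\le68D+2\iota\le70D .
$$

For (d) and (e), let $v^j\in[-1,1]^{\mathcal Z}$ be determined before episode $j$. Then $\langle v^j,x^j\rangle\in[-H,H]$, so the maximal Azuma–Hoeffding inequality gives
$$
\Pr\Big(\max_{k\le K}\sum_{j\le k}\langle v^j,x^j-d^j\rangle>t\Big)\le e^{-t^2/(2H^2K)} .
$$
For (d), take $v^j=\theta^j$. The failure probability is at most $e^{-D/2}\le e^{-\iota}$. For (e), take a union bound over constant sign vectors. The failure probability is at most $2^{HSAB}e^{-2D}\le e^{-\iota}$. ∎

The rest of this appendix works on the event of Lemma 5. The next lemma shows that the stopping probability controls the model error. It holds for all policies at once, so we may apply it to policies computed from the data.

**Lemma 6 (Simulation).** *Fix $k$ and a policy $\mu$. Suppose that one of the following holds:*

- *$\nu$ is any policy and $\nu'=\nu$;*
- *the opponent is stationary with policy $\nu$, and $\nu'=\hat\nu^k$.*

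*Let $\hat q=\langle\beta^k,\hat d_k^{\mu,\nu'}\rangle$. Let $q$ be the stopping probability under $(\mu,\nu)$, the true kernel $\mathbb P$ and the stopping rule $\beta^k$. Then*
$$
\|\hat d_k^{\mu,\nu'}-d^{\mu,\nu}\|_1\le3H\sqrt{\hat q},\qquad \hat q\le4q .
$$

*Proof.* We drop the index $k$. Compare the stopped processes driven by $(\mu,\nu',\hat{\mathbb P})$ and by $(\mu,\nu,\mathbb P)$. At each step, record $(a,b,s')$ if the process continues, and record only the symbol $\bot$ if it stops.

Consider a history that reaches $(h,s)$ in the first process. If $\beta_h(s,\cdot,\cdot)\equiv1$, both processes record $\bot$, and the conditional KL divergence is zero. Otherwise, by data processing, it is at most
$$
\mathrm{KL}(\nu'_h\|\nu_h)+\mathbb E_{a\sim\mu_h,\,b\sim\nu'_h}\big[(1-\beta_h)\,\mathrm{KL}(\hat{\mathbb P}_h\|\mathbb P_h)\big],
$$
where tuples with $\beta_h=1$ contribute zero to the expectation.

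By (1) and Lemma 5(a), the second term is at most $\mathbb E\beta_h/8$. The first term vanishes when $\nu'=\nu$. When $\nu'=\hat\nu$, we use that some entry of $\beta_h(s,\cdot,\cdot)$ is below one. This implies $16B\iota/N_h(s)<1$, so every entry is at least $16B\iota/N_h(s)$. By Lemma 5(b), the first term is then also at most $\mathbb E\beta_h/8$.

The chain rule now bounds the divergence between the two records by $\hat q/4$. Merge all stopped records into a single outcome $\bot$, and call the resulting laws $\hat M$ and $M$. Then
$$
\mathrm{KL}(\hat M\|M)\le\hat q/4,\qquad \hat M(\bot)=\hat q,\qquad M(\bot)=q .
$$
Since $\sum(\sqrt{\hat M}-\sqrt M)^2\le\mathrm{KL}(\hat M\|M)$, we obtain $|\sqrt{\hat q}-\sqrt q|\le\sqrt{\hat q}/2$. Hence $\hat q\le4q$.

For a complete trajectory $\tau$, let $x(\tau)$ be its indicator vector. The vector $\hat d^{\mu,\nu'}$ differs from $\sum_\tau\hat M(\tau)x(\tau)$ by at most $H\hat q$ in $\ell_1$ norm. Likewise, $d^{\mu,\nu}$ differs from $\sum_\tau M(\tau)x(\tau)$ by at most $Hq$. Using $q\le\hat q+|\hat q-q|$ and then Pinsker's inequality,
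$$
\|\hat d^{\mu,\nu'}-d^{\mu,\nu}\|_1\le H\big(\|\hat M-M\|_1+2\hat q\big)\le H\big(\sqrt{\hat q/2}+2\hat q\big)\le3H\sqrt{\hat q}. \qquad∎
$$

Write $\sigma^k=\langle\beta^k,w^k\rangle\in[0,1]$ for the stopping probability of the $k$th witness.

**Lemma 7 (Quality of the response).** *For every $k$,*
$$
\mathrm{Gap}(\pi^k,\phi^k)\le6H\sqrt{\sigma^k}+H/\sqrt K .
$$
*If the opponent is stationary with policy $\nu$ and episode $k$ is trusting, the same bound holds for $\mathrm{Gap}(\pi^k,\nu)$.*

*Proof.* Let $F(\pi)$ denote the objective (3), and let $\pi^\dagger$ be a Markov best response to $\phi^k$ in the true game. Then
$$
V^\dagger(\phi^k)\overset{(i)}{\le}F(\pi^\dagger)\overset{(ii)}{\le}F(\pi^k)+\frac H{\sqrt K}\overset{(iii)}{\le}\langle r,d^{\pi^k,\phi^k}\rangle+6H\sqrt{\sigma^k}+\frac H{\sqrt K}.
$$
Steps $(i)$ and $(iii)$ use the first case of Lemma 6, and $(ii)$ uses the choice of $\pi^k$.

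For the second claim, let $\pi^\dagger$ be a best response to $\nu$. Since $\phi^k=\hat\nu^k$, the same three steps apply with the second case of Lemma 6. ∎

The following lemma is the central step.

**Lemma 8 (Guarded episodes).** *For $k\le K$, let $G$ be the set of guarded episodes up to $k$. Then*
$$
\Big\|\sum_{j\in G}(x^j-w^j)\Big\|_1+\Lambda\sum_{j\in G}\sigma^j\le333H\sqrt{DK}.
$$

*Proof.* Fix $j\in G$. Backward induction on (2) shows that for all policies $\mu$ and $\nu$, including history-dependent ones,
$$
\langle\theta^j-\Lambda\beta^j,\hat d_j^{\mu^j,\nu}\rangle\le U_1(s_1)\le\langle\theta^j-\Lambda\beta^j,\hat d_j^{\mu,\phi^j}\rangle .
$$
Taking $\nu=\nu^j$ and $\mu=\pi^j$ gives (4). Lemma 6, applied to $(\mu^j,\nu^j)$, gives
$$
\langle\beta^j,\hat d_j^{\mu^j,\nu^j}\rangle\le4q^j,\qquad \|\hat d_j^{\mu^j,\nu^j}-d^j\|_1\le6H\sqrt{q^j}.
$$
Since $\|\theta^j\|_\infty\le1$, we conclude that
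$$
\langle\theta^j,d^j-w^j\rangle+\Lambda\sigma^j\le4\Lambda q^j+6H\sqrt{q^j}. \tag{5}
$$

Next, let $g^j=x^j-w^j$. Both $x^j$ and $w^j$ have entries in $[0,1]$ and mass at most $H$, so $\|g^j\|_2^2\le2H$. For any $\theta\in[-1,1]^{\mathcal Z}$, the projected update satisfies
$$
\|\theta^{j+1}-\theta\|_2^2\le\|\theta^j-\theta\|_2^2-2\eta\langle\theta-\theta^j,g^j\rangle+2H\eta^2 .
$$
The set $G$ is an interval, and the dual variable is zero at its start. Telescoping and maximizing over $\theta$ yields
$$
\Big\|\sum_{j\in G}g^j\Big\|_1\le\sum_{j\in G}\langle\theta^j,g^j\rangle+\frac{HSAB}{2\eta}+\eta HK\le\sum_{j\in G}\langle\theta^j,g^j\rangle+H\sqrt{DK}.
$$

Split $g^j=(x^j-d^j)+(d^j-w^j)$. Because $\theta^j=0$ in trusting episodes, Lemma 5(d) bounds the contribution of the first part by $H\sqrt{DK}$. For the second part, sum (5) and apply Lemma 5(c) and Cauchy–Schwarz:
$$
\sum_{j\in G}\big(\langle\theta^j,d^j-w^j\rangle+\Lambda\sigma^j\big)\le280\Lambda D+6H\sqrt{70DK}\le331H\sqrt{DK}.
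$$
Adding the three bounds proves the lemma. ∎

**Proof of Theorem 1.** One episode changes the two test statistics in Line 6 by at most $2H$ and $1$, respectively. Over any initial segment of trusting episodes, the statistics are therefore at most $55H\sqrt{DK}$ and $281D$.

Both terms on the left of Lemma 8 are nonnegative, and $H\sqrt{DK}=\Lambda D$. Adding the trusting and guarded episodes gives, for every $k$,
$$
\Big\|\sum_{j\le k}(x^j-w^j)\Big\|_1\le388H\sqrt{DK},\qquad\sum_{j\le K}\sigma^j\le614D .
$$
By Lemma 6 and Cauchy–Schwarz,
$$
\sum_{j\le K}\|w^j-d^{\pi^j,\phi^j}\|_1\le3H\sqrt{614DK}\le75H\sqrt{DK}.
$$
The triangle inequality gives the first claim, with the bound $463H\sqrt{DK}$. By Lemma 7,
$$
\sum_{k\le K}\mathrm{Gap}(\pi^k,\phi^k)^2\le72H^2\sum_{k\le K}\sigma^k+2H^2=\mathcal O(H^2D).
$$
Substituting $D=HS^2AB\iota^2$ completes the proof. ∎

**Proof of Theorem 2.** *Part 1.* By Theorem 1, at most $\mathcal O(H^2D/\epsilon^2)$ witnesses have gap greater than $\epsilon$. Each of these has utility at most $H$. Every other witness has utility at most $\mathrm{Stack}_\epsilon(u)$, which is nonnegative. Hence, for every $k$,
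$$
\sum_{j\le k}\langle u,x^j\rangle\le\sum_{j\le k}\langle u,d^{\pi^j,\phi^j}\rangle+463H\sqrt{DK}\le k\,\mathrm{Stack}_\epsilon(u)+\mathcal O\Big(H\sqrt{DK}+\frac{H^3D}{\epsilon^2}\Big).
$$

*Part 2.* The first inequality of Theorem 1 also gives
$$
\sum_k\langle r,x^k\rangle\ge\sum_k\big(V^\dagger(\phi^k)-\mathrm{Gap}(\pi^k,\phi^k)\big)-463H\sqrt{DK}.
$$
By the second inequality and Cauchy–Schwarz, the gaps sum to $\mathcal O(H\sqrt{DK})$.

*Part 3.* Suppose episodes $1,\dots,k$ are trusting. In each of them $\mu^j=\pi^j$ and $\phi^j=\hat\nu^j$. The second case of Lemma 6 gives $\sigma^j\le4q^j$ and $\|w^j-d^j\|_1\le6H\sqrt{q^j}$. By Lemma 5(c) and (e),
$$
\sum_{j\le k}\sigma^j\le280D,\qquad\Big\|\sum_{j\le k}(x^j-w^j)\Big\|_1\le(2+6\sqrt{70})H\sqrt{DK}\le53H\sqrt{DK}.
$$
So the algorithm does not switch after episode $k$, and by induction every episode is trusting. Lemma 7 now gives
$$
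\sum_k\mathrm{Gap}(\mu^k,\nu)\le6H\sqrt{280DK}+H\sqrt K. \qquad∎
$$

## B Proofs for Section 5

**Proof of Theorem 3.** We use two constructions and take the worse one for the agent. In both, the opponent's action has no effect.

*The term $H\sqrt K$.* The first transition leads to one of two absorbing states with equal probability. From step 2 onward, $u$ is one in the first state and zero in the second, and $u_1=0$. Then $\mathrm{Stack}_\epsilon(u)=(H-1)/2$. With $X\sim\mathrm{Binomial}(K,1/2)$, Khintchine's inequality gives
$$
\mathbb E\,\mathrm{Man}_\epsilon(u)\ge(H-1)\,\mathbb E(X-K/2)_+\ge(H-1)\sqrt K/6 .
$$

*The term $H^4SA/\epsilon^2$.* We use a chain with absorption probability of order $1/H$, similar to that of Zhou et al. (2021). Let $n=S-1$ and $\gamma=1280\epsilon/H^2\le1/H$. There are $n$ *active* states, one of which is $s_1$, and an absorbing state $g$. The agent's reward is one at $g$ and zero elsewhere.

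A *node* is a pair $(h,s)$ with $s$ active and $2\le h\le\lfloor H/2\rfloor$. Each node has a hidden good action. At a node, the process moves to $g$ with probability $1/H+\gamma$ under the good action, and with probability $1/H$ under any other action. In all other cases, an active state is followed by a uniformly random active state.

Call it a *mistake* to play any action other than the good one at a node. Let $u$ be the indicator of a mistake.

From any active state and under any policy, the probability of never reaching $g$ is at least $(1-2/H)^{H/2}\ge1/4$. At step $h+1$, the optimal value of $g$ therefore exceeds that of any active state by at least $(H-h)/4$. This is at least $H/8$ when $h\le H/2$, so each mistake lowers the optimal action value by at least $\gamma H/8$. Summing these losses along the trajectory gives
$$
\mathrm{Gap}(\mu,\nu)\ge\frac{\gamma H}8\langle u,d^{\mu,\nu}\rangle,\qquad\text{and hence}\qquad\mathrm{Stack}_\epsilon(u)\le\frac{8\epsilon}{\gamma H}=\frac H{160}. \tag{6}
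$$

Now draw the good actions independently and uniformly. Let $k_0=\lfloor nA/(256H\gamma^2)\rfloor$. If $k_0=0$, then $H^4SA/\epsilon^2=\mathcal O(H)$, and the first construction already proves the theorem. Otherwise let $k=\min\{K,k_0\}$.

Fix a node $(h,s)$ and the good actions at all other nodes. Let $P_a$ be the joint law of the agent's random seed and the first $k$ episodes when the good action at $(h,s)$ is $a$. Let $P_0$ be the same law when this node has no good action. Let $N_a$ count the plays of $a$ at the node.

For Bernoulli laws, $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$. The chain rule therefore gives $\mathrm{KL}(P_0\|P_a)\le2H\gamma^2\,\mathbb E_0N_a$. Moreover, $\sum_a\mathbb E_0N_a\le k/n$. By Pinsker's and Jensen's inequalities,
$$
\frac1A\sum_a\mathrm{TV}(P_0,P_a)\le\sqrt{\frac{H\gamma^2k}{nA}}\le\frac1{16}.
$$

Fix an episode $j\le k$. Let $E$ be the event that its state at step $h$ is active. Let $E_a\subseteq E$ be the event that, in addition, the agent would play $a$ if that state were $s$. These events are determined by the seed, the earlier history and whether the state is active. Given this information, an active state is uniformly distributed.

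Under $P_a$, the probability of a mistake at this node in episode $j$ is thus $P_a(E\setminus E_a)/n$. The events $E_a$ partition $E$, and $P_0(E)\ge1/4$. Averaging over $a$,
$$
\frac1{nA}\sum_aP_a(E\setminus E_a)\ge\frac1n\Big[\Big(1-\frac1A\Big)P_0(E)-\frac1{16}\Big]\ge\frac1{16n}.
$$

There are $n(\lfloor H/2\rfloor-1)\ge nH/5$ nodes. So for some choice of good actions, the expected number of mistakes in the first $k$ episodes is at least $kH/80$. By (6), $\mathbb E\,\mathrm{Man}_\epsilon(u)\ge kH/160$. Since $k_0\ge1$ implies $k_0=\Omega(H^3SA/\epsilon^2)$, the theorem follows. ∎

**Proof of Theorem 4.** Both players have actions $\{0,1\}$. Let $c=\delta^2/2$, and define the game as follows.

- At step 1, the agent receives $c$ if $a=0$, and zero otherwise.
- The game moves to a state $s^+$ with probability $1$ if $a=b=0$, and with probability $\delta$ if $a=b=1$. Otherwise it moves to a state with no reward.
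- At $s^+$, the agent receives $1$ if the opponent plays $1$, and zero otherwise.
- The opponent's utility is $1$ if $(a,b)=(1,0)$ at step 1, and zero everywhere else.

*Part 1.* For a Markov policy $\nu$, let $y$ be its probability of playing $0$ at step 1, and let $t$ be its probability of playing $1$ at $s^+$. The agent's actions $0$ and $1$ at step 1 have values $c+yt$ and $\delta(1-y)t$, respectively.

If $y\le\delta$, the opponent's utility is at most $\delta$. If $y>\delta$, action $0$ is better by at least $c$. An $\epsilon$-best response then plays $1$ with probability at most $\epsilon/c\le\delta$. In both cases the opponent earns at most $\delta$.

*Part 2.* In each episode the opponent draws a fresh $z\sim\mathrm{Bernoulli}(\delta)$ and uses the Markov policy that always plays $z$.

If the agent plays $0$, it reaches $s^+$ only when $z=0$, so it earns $c$. If it plays $1$, it earns $\delta^2=2c$ in expectation. Let $n_0$ be the expected number of episodes in which it plays $0$ at step 1. Comparing with the policy that always plays $1$ gives $R_K\ge cn_0$.

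The agent's first action is independent of $z$. The opponent's expected utility is therefore
$$
(1-\delta)(K-n_0)\ge(1-\delta)\big(K-2R_K/\delta^2\big). \qquad∎
$$
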